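\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\sO}{\mathsf O}
\newcommand{\sS}{\mathsf S}
\newcommand{\Id}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\gap}{\mathrm{gap}}
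\newcommand{\val}{\mathrm{val}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\KL}{\mathrm{KL}}

\title{\huge Matching at the Minimax Rate:\\ Optimal Regret in Markov Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax regret of Markov matching markets with linear features. Consider $K$ episodes of $H$ steps, features of dimension $d$, at most $n$ matched pairs per step, and welfare at most $W$ per episode. Min et al.\ (2022) bounded the sum of the planner's regret and the agents' instability by $\tO(d^{5/2}HW\sqrt K+d^2Hn\sqrt K)$. We give a polynomial-time algorithm that attains $\tO(dW\sqrt{HK}+d^{3/2}H\sqrt{nK})$ plus lower-order terms, and we prove that both leading terms are necessary. Including the lower-order terms, the new bound is no larger than the old one for any $K$, up to logarithms. For linear MDPs with a fixed initial distribution it gives regret $\tO(d\sqrt{H^3K}+d^4H^3)$, where the best previous lower-order term was $d^5H^4$.
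\end{abstract}

\section{Introduction}

A platform that matches buyers with sellers has to learn what they want while it serves them. Its decisions also change the conditions under which later matches take place. \citet{min2022} introduced \emph{Markov matching markets} to model both effects. At each step a planner observes a context, takes an action, and proposes a matching with transfers. The context and the action determine the agents' utilities and the law of the next context. On a ride-hailing platform, for instance, a pricing decision affects both the value of the current trips and the state of the market an hour later. The planner wants high total welfare, and each proposed outcome should be nearly stable.

In the linear version of the model, transitions are linear in a $d$-dimensional feature of the context and action. Utilities are bilinear in this feature and a $d$-dimensional feature of the pair. Let $n_h$ be the size of the smaller side of the market at step $h$, let $W_h$ bound the welfare at that step, and put $N=\sum_hn_h$ and $W=\sum_hW_h$. The two main theorems of \citet{min2022} together bound the planner's regret plus the agents' regret by
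\begin{equation}\label{eq:old}
\tO\big(d^{5/2}HW\sqrt K+d^2N\sqrt K\big).
\end{equation}

There are two obstacles to a sharp bound. First, the utilities have $d^2$ parameters, but their features have rank one. In a fixed design this reduces the confidence radius from $d$ to $\sqrt d$. In a Markov market, however, the contexts that we visit depend on the utility noise that we have seen, so the design is not fixed. Second, the planner's reward is the value of an unknown assignment problem. It is not linear in the features, and we have no unbiased observation of it. The optimal algorithms for linear MDPs therefore do not apply as they stand.

Our algorithm, \emph{Sealed Optimistic Matching}, works in epochs of doubling length. Most utility observations remain unread until their epoch ends. Their features are used at once to direct exploration, and this is enough to pay for the delay. Transitions are learned by one weighted regression per step, with a bonus multiplier that decreases from one epoch to the next.

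Our contributions are the following.
\begin{itemize}
\item With the normalization $W_h\ge1$, we prove the regret bound (Theorem~\ref{thm:upper})
\begin{equation}\label{eq:new}
\tO\Big(dW\sqrt{HK}+d^{3/2}\sum_{h=1}^H\sqrt{n_hK}+\min\{K,d^5H^2\}W+\min\{K,d^4\}N\Big).
\end{equation}
The first term improves on its counterpart in \eqref{eq:old} by a factor $d^{3/2}\sqrt H$. The second improves by $\sqrt{dn}$ when $n_h\equiv n$. Since $\min\{x,y\}\le\sqrt{xy}$, the last two terms never exceed \eqref{eq:old}.
\item We prove a lower bound that matches both leading terms in markets whose parameters $n_h,W_h$ do not vary with $h$ (Theorem~\ref{thm:lower}). Both theorems allow the two feature maps to have different dimensions.
\item For linear MDPs with a fixed initial distribution, we reduce the lower-order term that accompanies the minimax rate from $d^5H^4$ \citep{zhao2026} to $d^4H^3$ (Corollary~\ref{cor:mdp}).
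\end{itemize}

\section{Related Work}

Much of the work on learning in matching markets concerns non-transferable utilities; see \citet{liu2020} and, for contextual markets, \citet{lin2026}. For the assignment game of \citet{shapley1971}, \citet{jagadeesan2021} introduced Subset Instability and bounded it by confidence widths. \citet{min2022} added controlled transitions. We use their model and their notions of regret. We know of no earlier improvement of \eqref{eq:old} in this model.

For linear MDPs, \citet{jin2020} proved regret $\tO(\sqrt{d^3H^4K})$ and \citet{zhou2021} proved the lower bound $\Omega(d\sqrt{H^3K})$. The optimal leading term was attained by \citet{he2023} and \citet{agarwal2023}; see also \citet{hu2022}. The lower-order term $d^7H^8$ of \citet{he2023} was recently reduced to $d^5H^4$ by \citet{zhao2026}. These two papers allow adversarial initial states, and the latter also adapts to the variance. We claim neither property.

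Without transitions, welfare maximization is a linear combinatorial semi-bandit. For general features in dimension $D$, \citet{takemura2021} established the rate $D\sqrt{nK}+Dn$, whose leading term is $d^2\sqrt{nK}$ here. \citet{jang2021} used the small metric entropy of rank-one features to obtain $\tO(d^{3/2}\sqrt K)$ for bilinear bandits with fixed action sets. For adaptively chosen sets of $M$ actions, the bound of \citet{jin2026} is $\tO(D^{3/4}(\log M)^{1/4}\sqrt K)$, which reads $d^{7/4}\sqrt K$ for $D=d^2$ and $\log M\approx d$. We obtain the exponent $3/2$ even though the planner steers the contexts.

Several of our tools come from earlier work. Withholding observations to keep a design independent of its noise is due to \citet{auer2002}; see also \citet{chu2011}. Bounding the uncertainty of every policy by its suboptimality, epoch by epoch, follows \citet{agarwal2014} and \citet{simchilevi2022}. We split a value estimate into $V^\star$ and a remainder as in \citet{azar2017} and \citet{he2023}. Our estimates from earlier epochs play a role like that of the over-optimistic values of \citet{hu2022} and \citet{agarwal2023}. The regression weights are a variant of the uncertainty weights of \citet{he2022}, \citet{zhou2022} and \citet{zhao2023}, and of online $\ell_1$ Lewis weights \citep{woodruff2023}. In particular, \citet{zhao2023} showed that such weights make a sum of variances sufficient. Sparsifying data to reduce the covering number of a bonus appears in \citet{wang2020}.

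\section{Preliminaries}

\subsection{Markov Matching Markets}

A market has a measurable context space $\mathcal C$, a finite set $\Upsilon$ of planner's actions, and known finite nonempty sets of agents $I_h,J_h$ for $h\in[H]$. We write $z=(C,e)$ for a context and an action. If $i\in I_h$ is matched with $j\in J_h$, they obtain utilities $u_h(z,i,j)$ and $v_h(z,i,j)$. Unmatched agents obtain zero. Put $g_h=u_h+v_h$. For any function $f$ of pairs and any matching $X$, write
\[
f(z,X)=\sum_{(i,j)\in X}f(z,i,j).
\]
An outcome $(X,\tau)$ consists of a matching and transfers that sum to zero. An agent's net utility is its utility plus its transfer. The outcome is \emph{stable} if all net utilities are nonnegative and those of $i$ and $j$ add up to at least $g_h(z,i,j)$ for every pair. A stable outcome can be computed by linear programming (Appendix~\ref{app:matching}).

\begin{definition}[Subset Instability, \citealp{jagadeesan2021}]
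Let $\mathrm{net}(a)$ be the net utility of agent $a$ under $(X,\tau)$. Then
\[
\SI_h(z,X,\tau)=\max_{I'\subseteq I_h,\,J'\subseteq J_h}\Big[\max_{X'}g_h(z,X')-\sum_{a\in I'\cup J'}\mathrm{net}(a)\Big],
\]
where $X'$ ranges over the matchings between $I'$ and $J'$.
\end{definition}

\subsection{The Reinforcement Learning Problem}

\paragraph{Episodes.}
Each episode starts with an independent draw $C_1\sim\nu$. The fixed initial state in the regret of \citet{min2022} is the case of a point mass. At step $h$ the planner chooses $(e_h,X_h,\tau_h)$ and receives a noisy observation of each matched agent's utility. The next context is drawn from $\PP_h(\cdot\mid z_h)$. We write $\PP_hf(z)$ for the mean of $f$ under this law, and $\nu f$ for its mean under $\nu$.

\paragraph{Value Functions.}
The pseudo-reward is $\bar r_h(z)=\max_Xg_h(z,X)$. It is nonnegative because $X$ may be empty. The optimal values satisfy $V^\star_{H+1}=0$ and $V^\star_h(C)=\max_e[\bar r_h+\PP_hV^\star_{h+1}](C,e)$. For a policy $\pi$, let
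\[
\val(\pi)=\EE_\pi\sum_hg_h(z_h,X_h),\qquad \gap(\pi)=\nu V_1^\star-\val(\pi).
\]

\paragraph{Regret.}
If $\pi_k$ is played in episode $k$, the total regret is $R(K)=\sum_k\gap(\pi_k)$. The planner's and the agents' regrets are
\[
R^P(K)=\sum_{k=1}^K\Big[\nu V_1^\star-\EE_{\pi_k}\sum_h\bar r_h(z_h)\Big],\qquad
R^M(K)=\sum_{k=1}^K\EE_{\pi_k}\sum_h\SI_h(z_h,X_h,\tau_h).
\]
Taking the coalition of all agents gives $\SI_h\ge\bar r_h(z)-g_h(z,X)\ge0$. Hence $R^P\le R\le R^P+R^M$. We bound $R^P+R^M$ from above and $R$ from below.

\section{Method: Optimism with Sealed Feedback}

\subsection{Open and Sealed Observations}

Epoch $\ell$ consists of the episodes $2^{\ell-1}\le k<2^\ell$, so there are $L=\lfloor\log_2K\rfloor+1$ epochs. For every step, each epoch starts two empty data sets. If the chosen matching is very uncertain, its observations enter the \emph{open} set and are available in the next episode. Otherwise they enter the \emph{sealed} set. We use the features of the sealed set immediately, but read its observed utilities only when the epoch is over. A completed sealed set is therefore a fixed design, and it admits the smaller confidence radius. The open steps contribute only a lower-order term.

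\subsection{Comparison with the Previous Epoch}

Sealing leaves the utility estimates out of date. To compensate, we add to them a constant multiple of the confidence width that we would have if all observations were read now. Optimism with this extra bonus implies that, by the end of an epoch, a policy can be very uncertain only if it is very suboptimal. The error caused by stale estimates in the next epoch is then a fraction of the regret, and can be absorbed.

We also reduce the multiplier of the transition bonus after each epoch. Every value estimate then lies below all those of earlier epochs. This weak form of monotonicity replaces the running minimum and the rare switching of \citet{he2023}, and it leads to a smaller function class.

\subsection{The Algorithm}

Algorithm~\ref{alg:main} gives the procedure. Its estimates are defined in Section~\ref{sec:alg}.

\begin{algorithm}[ht]
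\caption{Sealed Optimistic Matching}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE If $k$ starts an epoch, declare all existing data sets \emph{finished}, and create an empty open set and an empty sealed set for each step
\FOR{$h=H,\dots,1$}
\STATE Compute $o_h^k,u_h^k,v_h^k$ by \eqref{eq:widths}--\eqref{eq:u}, and $Q_h^k,V_h^k$ by \eqref{eq:Q}
\ENDFOR
\FOR{$h=1,\dots,H$}
\STATE Observe $C_h^k$, take $e_h^k\in\arg\max_eQ_h^k(C_h^k,e)$, and set $z_h^k=(C_h^k,e_h^k)$
\STATE Implement an outcome $(X_h^k,\tau_h^k)$ that is stable for $u_h^k(z_h^k,\cdot,\cdot)$ and $v_h^k(z_h^k,\cdot,\cdot)$
\STATE Store the observations in the open set if $o_h^k(z_h^k,X_h^k)>W_h$, and in the sealed set otherwise
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Minimax Regret with Linear Features}

\subsection{Model Assumptions}

We use the assumptions of \citet{min2022}, who take $d_1=d_2=d$. Let $n_h=\min\{|I_h|,|J_h|\}$.

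\begin{assumption}\label{as:bound}
We have $|u_h|,|v_h|\le1$ and $\bar r_h\le W_h$, for known numbers $W_h\in[1,2n_h]$.
\end{assumption}

The value $2n_h$ is always a valid bound, and a bound below $1$ can be raised to $1$.

\begin{assumption}\label{as:linear}
There are known features $\psi(z)\in\RR^{d_1}$ and $\phi(i,j)\in\RR^{d_2}$ of norm at most $1$. With $\Phi(z,i,j)=\psi(z)\otimes\phi(i,j)$,
\[
u_h=\Phi^\top\theta_h,\qquad v_h=\Phi^\top\gamma_h,\qquad \PP_h(\cdot\mid z)=\psi(z)^\top\mu_h(\cdot).
\]
The unknown parameters satisfy $\|\theta_h\|,\|\gamma_h\|\le\sqrt{d_1d_2}$, and $\|\int f\,d\mu_h\|\le\sqrt{d_1}$ whenever $|f|\le1$.
\end{assumption}

\begin{assumption}\label{as:noise}
The observation errors are centered and $1$-subgaussian. They are independent of each other and of the randomness that generates the contexts.
\end{assumption}

For a failure probability $\delta\in(0,1)$, set
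\[
D=d_1d_2,\qquad q=d_1d_2(d_1+d_2),\qquad \iota=\log(40DNK/\delta).
\]

\subsection{Algorithms}\label{sec:alg}

\paragraph{Utility Estimation.}
A data set $\cD$ contains one triple $(\Phi,y^u,y^v)$ for each recorded pair. Define
\[
\Sigma_\cD=D^{-1}\Id+\sum_{\cD}\Phi\Phi^\top,\qquad
\hat\theta_\cD=\Sigma_\cD^{-1}\sum_\cD\Phi y^u,\qquad
\hat u_\cD(\cdot)=\Phi(\cdot)^\top\hat\theta_\cD,
\]
and define $\hat\gamma_\cD,\hat v_\cD$ from $y^v$ in the same way. By Lemma~\ref{lem:bss}, we can keep and reweight at most $9D$ of the terms $\Phi\Phi^\top$ to obtain a matrix $\widetilde\Sigma_\cD$ with $\Sigma_\cD\preceq\widetilde\Sigma_\cD\preceq4\Sigma_\cD$. Let
\[
b_\cD(\cdot)=2\beta_\cD\|\Phi(\cdot)\|_{\widetilde\Sigma_\cD^{-1}},\qquad
\beta_\cD=\begin{cases}3\sqrt{D\iota}&\text{if $\cD$ was created as an open set},\\ 5\sqrt{(d_1+d_2)\iota}&\text{if $\cD$ was created as a sealed set}.\end{cases}
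\]
This width depends only on the features in $\cD$, and
\begin{equation}\label{eq:sandwich}
\beta_\cD\|\Phi\|_{\Sigma_\cD^{-1}}\le b_\cD\le2\beta_\cD\|\Phi\|_{\Sigma_\cD^{-1}}.
\end{equation}
Consider step $h$ at the start of episode $k$, in epoch $\ell$. Let $\sO$ and $\sS$ be its current open and sealed sets, and let $\cD$ range over its finished sets. With $\min\emptyset=\infty$, define the following functions of $(z,i,j)$:
\begin{gather}
a_h^\ell=\min\{1,\min_\cD b_\cD\},\qquad
o_h^k=\min\{1,3b_\sO\},\qquad
c_h^k=\min\{a_h^\ell,2b_\sO,2b_\sS\},\label{eq:widths}\\
u_h^k=\min\big\{1,\ \min_\cD(\hat u_\cD+b_\cD),\ \hat u_\sO+5b_\sO\big\}+8c_h^k.\label{eq:u}
\end{gather}
Define $v_h^k$ likewise and put $g_h^k=u_h^k+v_h^k$. The planner's estimated reward is
\[
r_h^k(z)=\min\big\{17W_h,\ \max_Xg_h^k(z,X)\big\}.
\]

\paragraph{Q-function Estimation.}
Let $B_h=17\sum_{h'\ge h}W_{h'}$, $B=17W$, $\lambda=1/(d_1B^2)$ and $\beta=20\iota$. Define
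\begin{align*}
\Lambda_h^k&=\lambda\Id+\sum_{t<k}\omega_h^t\psi(z_h^t)\psi(z_h^t)^\top,&
\rho_h^k(z)&=\|\psi(z)\|_{(\Lambda_h^k)^{-1}},\\
\omega_h^t&=\frac1{\sigma_h^t\max\{\rho_h^t(z_h^t),1/K\}},&
(\sigma_h^k)^2&=\sigma_0^2+\sum_{t<k}(Y_h^t)^2,
\end{align*}
where $Y_h^t=V_{h+1}^t(C_{h+1}^t)-V_h^t(C_h^t)$. Starting from $V_{H+1}^k=0$, compute
\begin{equation}\label{eq:Q}
\begin{aligned}
w_h^k&=(\Lambda_h^k)^{-1}\sum_{t<k}\omega_h^t\psi(z_h^t)V_{h+1}^k(C_{h+1}^t),\\
Q_h^k(z)&=r_h^k(z)+\Big(\psi(z)^\top w_h^k+(2(L-\ell)+1)\beta\rho_h^k(z)\Big)_{[0,B_{h+1}]},\\
V_h^k(C)&=\max_eQ_h^k(C,e).
\end{aligned}
\end{equation}
The subscript denotes truncation to an interval, so $0\le V_h^k\le B_h$. The remaining parameters are $\sigma_0^2=\kappa B\bar R$, $\kappa=\eta_0q\iota^2$ and
\begin{equation}\label{eq:Rbar}
\bar R=\eta_1\Big[\iota^3d_1W\sqrt{HK}+\iota^{3/2}\sum_h\sqrt{qn_hK}+\iota^8d_1^2qH^2W+\iota^3D^2N\Big],
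\end{equation}
where $\eta_0,\eta_1\ge1$ are absolute constants.

We need $V_h^k$ only at visited contexts, and each evaluation solves $|\Upsilon|$ assignment problems. The running time is thus polynomial in $K,H,d_1,d_2,|\Upsilon|$ and the number of agents.

\subsection{Theoretical Results}

We write $\lesssim$ for an inequality that holds up to an absolute constant.

\begin{theorem}[Regret Upper Bound]\label{thm:upper}
There are absolute constants $\eta_0,\eta_1$ such that, under Assumptions \ref{as:bound}--\ref{as:noise}, for every $K$ and with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\begin{align*}
R^P(K)+R^M(K)\lesssim{}&\iota^3d_1W\sqrt{HK}+\iota^{3/2}\sum_{h=1}^H\sqrt{d_1d_2(d_1+d_2)n_hK}\\
&+\iota^8\min\{K,d_1^2qH^2\}W+\iota^3\min\{K,D^2\}N.
\end{align*}
\end{theorem}

Setting $d_1=d_2=d$ gives \eqref{eq:new}. The next theorem shows that the first line is needed even for a planner who ignores stability.

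\begin{theorem}[Regret Lower Bound]\label{thm:lower}
Let $d_1\ge4$, $d_2\ge2$, $H\ge2$, $1\le W_0\le n$ and $K\ge q\max\{d_1^2H^2,2n/W_0^2\}$. For every algorithm there is a market satisfying Assumptions \ref{as:bound}--\ref{as:noise}, with $n_h\equiv n$, $W_h\equiv W_0$ and a fixed initial context, in which
\[
\EE R(K)\gtrsim d_1W\sqrt{HK}+H\sqrt{d_1d_2(d_1+d_2)nK}.
\]
\end{theorem}

Since $R(K)\le4NK$ always, Theorem~\ref{thm:upper} with $\delta=1/K$ also bounds $\EE R(K)$. In the setting of Theorem~\ref{thm:lower} with $d_1=d_2=d$ and $K\ge d^8H^3+d^5n$, the minimax regret is therefore
\[
\widetilde\Theta\big(dW\sqrt{HK}+d^{3/2}H\sqrt{nK}\big).
\]

\begin{corollary}[Linear MDPs]\label{cor:mdp}
Consider a $d$-dimensional linear MDP, normalized as in Assumption~\ref{as:linear}, with unknown linear rewards in $[0,1]$ and i.i.d.\ initial states. With probability at least $1-\delta$, Algorithm~\ref{alg:main} has regret $\tO(d\sqrt{H^3K}+d^4H^3)$.
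\end{corollary}

\begin{proof}
Take one agent on each side, $d_2=1$, $\phi=1$, $v_h=0$ and $W_h=1$, and let $u_h$ be the reward. The regret in the MDP equals $R^P(K)$, and $q=d(d+1)$.
\end{proof}

\begin{remark}\label{rem:planner}
Theorem 5.5 of \citet{min2022} states the first term of \eqref{eq:old} as a bound on $R^P$ alone. That statement needs an additional term for the error in the utilities, as the example in Appendix~\ref{app:example} shows. The missing term is the sum of the utility bonuses, which they bound by the second term of \eqref{eq:old}. This is why we compare with the sum of their two bounds.
\end{remark}

\section{Proof Sketch}

This section states the main lemmas. Complete proofs are in the appendices.

\subsection{Optimistic Utility Estimates}

\begin{lemma}[Utility Estimates; proof in \ref{app:utility}]\label{lem:utility}
There is an event $\cE_u$ of probability at least $1-2\exp(-\iota)$ on which the following hold for all $h$, all $\ell$, and all $k$ in epoch $\ell$.
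\begin{enumerate}
\item[(i)] Both $u_h^k-u_h$ and $v_h^k-v_h$ lie between $8c_h^k$ and $2\min\{a_h^\ell,o_h^k\}+8c_h^k$.
\item[(ii)] If $t$ belongs to an earlier epoch, then $a_h^\ell\le c_h^t$ and $g_h^k\le g_h^t$.
\end{enumerate}
\end{lemma}

Call episode $k$ \emph{accurate at step $h$} if $|\psi^\top w_h^k-\PP_hV_{h+1}^k|\le\beta\rho_h^k$ everywhere. Call it \emph{accurate} if this holds at every step. Define
\[
\exc_k=\nu(V_1^k-V_1^\star),\qquad
\Delta_k=\EE_{\pi_k}\sum_h\Big[(g_h^k-g_h)(z_h,X_h)+\min\{B,2L\beta\rho_h^k(z_h)\}\Big].
\]
Here and below, $\EE_\pi$ integrates over a fresh trajectory with all estimates held fixed.

\begin{lemma}[Consequences of Accuracy; proof in \ref{app:accurate}]\label{lem:accurate}
On $\cE_u$ the following hold.
\begin{enumerate}
\item[(i)] If episode $k$ is accurate at all steps $h'\ge h$, then $V_h^\star\le V_h^k$. If in addition $t$ is an accurate episode of an earlier epoch, then $V_h^k\le V_h^t$.
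\item[(ii)] If episode $k$ is accurate, then $\exc_k+\gap(\pi_k)\le\Delta_k$ and $\EE_{\pi_k}\sum_h\SI_h\le\Delta_k$.
\item[(iii)] If episode $t$ is accurate, then for every policy $\pi$ and every $h\in[H+1]$,
\[
\EE_\pi(V_h^t-V_h^\star)(C_h)+16\,\EE_\pi\sum_{h'<h}\min\{W_{h'},c_{h'}^t(z_{h'},X_{h'})\}\le\exc_t+\gap(\pi).
\]
\end{enumerate}
\end{lemma}

\subsection{Proof Sketch of Theorem \ref{thm:upper}}

Let $S_k=\sum_{t\le k}\Delta_t$. We show by induction that every episode is accurate and that $S_k\le\bar R$. For each epoch, we apply Lemma~\ref{lem:accurate}(iii) to the episode of the previous epoch with the smallest $\exc_t$. Its first term, combined with part (i), shows that $V^k-V^\star$ is small on average under the policies already played. The covering number then affects only a lower-order term, and accuracy follows. Its second term shows that stale utility estimates cost at most $S_k/2$.

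The rest of $S_k$ consists of current bonuses. Call step $(t,h)$ open or sealed according to where its observations are stored, and put
\begin{gather*}
F_t^{\rm o}=\sum_{h:\,(t,h)\text{ open}}o_h^t(z_h^t,X_h^t),\qquad
F_t^{\rm s}=\sum_{h:\,(t,h)\text{ sealed}}c_h^t(z_h^t,X_h^t),\\
F_t^{\rm p}=\sum_h\min\{B,2L\beta\rho_h^t(z_h^t)\}.
\end{gather*}

\begin{lemma}[Bonus Sums; proof in \ref{app:potential}]\label{lem:potential}
On every sample path and for every $k\le K$,
\[
\sum_{t\le k}F_t^{\rm o}\lesssim\iota^3D^2N,\qquad
\sum_{t\le k}F_t^{\rm s}\lesssim\iota^{3/2}\sum_h\sqrt{qn_hK}+\iota^2DN,\qquad
\sum_{t\le k}F_t^{\rm p}\lesssim\iota^3d_1\sum_h\sigma_h^k.
\]
\end{lemma}

A total variance argument gives $\sum_h\sigma_h^k\lesssim H\sigma_0+W\sqrt{HK}$. Since $\sigma_0$ is proportional to $\sqrt{\bar R}$, the induction closes.

\subsection{Proof Sketch of Theorem \ref{thm:lower}}

We use two families of markets. In the first, adapted from \citet{zhou2021}, the planner must learn a sign vector at each step in order to reach a profitable context. In the second, each step contains $m$ separate linear bandits of dimension $p$, where $mp^2$ is of order $q$. The context selects one of them, so each receives about $nK/m$ observations. The regret per step is then of order $mp\sqrt{nK/m}$, which is of order $\sqrt{qnK}$.

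\section{Conclusion}

We have found the minimax regret of linear Markov matching markets, up to logarithms, for large $K$. At this precision, keeping the outcomes stable costs no more than maximizing welfare alone. We do not know the optimal lower-order terms, or whether the same rate holds when an adversary chooses the initial contexts.

\appendix

\section{Conventions and Notation}

Let $\cF_t$ be generated by the first $t$ episodes, and write $\EE_t=\EE[\,\cdot\mid\cF_{t-1}]$. Ties are broken by a fixed rule. Thus $\pi_t$, all estimates of episode $t$, $\Lambda_h^t$ and $\sigma_h^t$ are $\cF_{t-1}$-measurable. For a function of the trajectory of episode $t$, the expectations $\EE_t$ and $\EE_{\pi_t}$ agree.

We use $\iota>3$, $L\le\min\{K,2\iota\}$, $H\le N$ and $B\le34N$ without comment. Constants hidden by $\lesssim$ do not depend on $\eta_0$ or $\eta_1$ until these have been fixed. We always take $\eta_1\ge68\eta_0$. Then $\bar R\ge4\kappa B$, and hence
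\begin{equation}\label{eq:sigma0}
\sigma_0\ge2\kappa B.
\end{equation}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation&Meaning\\
\midrule
$a_h^\ell$&utility width from the finished data sets\\
$o_h^k$&utility width from the current open set\\
$c_h^k$&utility width that also counts the unread observations\\
$\rho_h^k,\ \sigma_h^k$&transition width, and running scale of the value increments\\
$\exc_k$&excess of the estimated initial value over the optimal one\\
$\Delta_k,\ S_k$&expected error bound for episode $k$, and its partial sum\\
\bottomrule
\end{tabular}
\end{center}

\section{Background on Matching and Stability}\label{app:matching}

\citet{shapley1971} proved that stable outcomes exist and that their matchings have maximum weight. Their net utilities are the optimal solutions $p\ge0$ of the dual assignment program, which minimizes $\sum_ap(a)$ subject to $p(i)+p(j)\ge u(i,j)+v(i,j)$. We include the proof of the one further fact that we need.

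\begin{lemma}[{\citealp[Lemma 5.4]{jagadeesan2021}}]\label{lem:SI}
Fix $h$ and $z$. If $(X,\tau)$ is stable for utilities $u'\ge u_h$ and $v'\ge v_h$, then $\SI_h(z,X,\tau)\le(u'+v'-g_h)(z,X)$.
\end{lemma}

\begin{proof}
Let $p(a)$ be the net utility of $a$ under $(u',v')$. By stability, any matching $X'$ within a coalition satisfies $g_h(z,X')\le(u'+v')(z,X')\le\sum_ap(a)$, where the sum is over the coalition. The differences $p(a)-\mathrm{net}(a)$ are nonnegative, and their sum over all agents is $(u'+v'-g_h)(z,X)$.
\end{proof}

\section{Proofs of the Main Results}

\subsection{The Good Event}

For a bounded function $f$ on $\mathcal C$, put
\[
\xi_h^t(f)=\omega_h^t\psi(z_h^t)\big(f(C_{h+1}^t)-\PP_hf(z_h^t)\big),\qquad
\Xi_h^k(f)=\Big\|\sum_{t<k}\xi_h^t(f)\Big\|_{(\Lambda_h^k)^{-1}}.
\]
The map $\Xi_h^k$ is a seminorm. The definition of the weights gives
\begin{equation}\label{eq:increment}
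\|\xi_h^t(f)\|_{(\Lambda_h^t)^{-1}}\le|f(C_{h+1}^t)-\PP_hf(z_h^t)|/\sigma_h^t.
\end{equation}
For deterministic $f$ we have $\EE_t\xi_h^t(f)=0$, since $\omega_h^t$ is determined by $\cF_{t-1}$ and $z_h^t$. Let
\[
Y_h^{\star t}=V_{h+1}^\star(C_{h+1}^t)-V_h^\star(C_h^t).
\]
A conditional mean minimizes the mean squared error, so
\[
\EE_t\big(V_{h+1}^\star(C_{h+1}^t)-\PP_hV_{h+1}^\star(z_h^t)\big)^2\le\EE_t(Y_h^{\star t})^2.
\]
Let $\cV_h$ be the finite sets of Lemma~\ref{lem:cover}, which also fixes $\eta_0$. Let $\cE$ be the event that $\cE_u$ holds and that, for all $h\in[H]$ and $k\in[K]$,
\begin{align}
\Xi_h^k(V_{h+1}^\star)&\le\sum_{t<k}\EE_t(Y_h^{\star t}/\sigma_h^t)^2+\iota,\label{eq:E1}\\
\Xi_h^k(V-V_{h+1}^\star)&\le\frac1{B\bar R}\sum_{t<k}\EE_{\pi_t}(V-V_{h+1}^\star)^2(C_{h+1})+1\qquad(V\in\cV_{h+1}),\label{eq:E2}\\
\sum_{t<k}\EE_t(Y_h^t/\sigma_h^t)^2&\le6\iota,\label{eq:E3}\\
\sum_{t<k}(Y_h^t)^2&\le2\sum_{t<k}\EE_t(Y_h^t)^2+B^2\iota,\label{eq:E4}\\
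\sum_{t\le k}\EE_tF_t&\le2\sum_{t\le k}F_t+2M\iota.\label{eq:E5}
\end{align}
In the last line, $(F,M)$ ranges over $(F^{\rm o},N)$, $(F^{\rm s},N)$ and $(F^{\rm p},HB)$.

We check that $\Pr(\cE)\ge1-\delta$. Inequality \eqref{eq:E1} is Lemma~\ref{lem:vector} with $\alpha=1$ and $x=\iota$. For \eqref{eq:E2}, the increments have norm at most $2B/\sigma_0\le1/\kappa$, by \eqref{eq:increment} and \eqref{eq:sigma0}. Apply the same lemma with $\alpha=x=\kappa$, use $\kappa/\sigma_0^2=1/(B\bar R)$, and take a union bound over $\cV_{h+1}$. For each $h$, each of these two statements fails with probability at most $2\exp(-\iota)$.

For \eqref{eq:E3}, the variables $Z_t=(Y_h^t/\sigma_h^t)^2$ lie in $[0,1]$ and satisfy $1+Z_t=(\sigma_h^{t+1}/\sigma_h^t)^2$. Hence $\sum_tZ_t\le2\sum_t\log(1+Z_t)\le2\log(1+K)\le2\iota$. Lemma~\ref{lem:scalar} with $x=\iota$ now gives \eqref{eq:E3}, and it gives \eqref{eq:E4} and \eqref{eq:E5} directly. The total failure probability is at most $(6H+5)\exp(-\iota)\le\delta$.

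\subsection{Proof of Theorem \ref{thm:upper}}

Work on $\cE$. We prove by induction on $k$ that episode $k$ is accurate and $S_k\le\bar R$. Assume that all episodes $t<k$ are accurate and that $S_{k-1}\le\bar R$, where $S_0=0$. By Lemma~\ref{lem:accurate}(i), $\exc_t\ge0$ for these episodes.

For each epoch $\ell\ge2$ that starts no later than $k$, let $t_\ell$ minimize $\exc_t$ over epoch $\ell-1$. That epoch has $2^{\ell-2}$ episodes, so
\begin{equation}\label{eq:reference}
2^{\ell-2}\exc_{t_\ell}\le\sum_{t\text{ in epoch }\ell-1}\exc_t.
\end{equation}

\paragraph{Step 1: Value increments.}
Fix $t<k$. The difference $Y_h^t-Y_h^{\star t}$ has the form $x-y$, where $x=(V_{h+1}^t-V_{h+1}^\star)(C_{h+1}^t)$ and $y=(V_h^t-V_h^\star)(C_h^t)$ lie in $[0,B]$. Since $(x-y)^2\le B(x+y)$, parts (ii) and (iii) of Lemma~\ref{lem:accurate} give
\begin{equation}\label{eq:Ydiff}
\EE_t(Y_h^t-Y_h^{\star t})^2\le2B\Delta_t.
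\end{equation}
Under any policy, $x_h=V_h^\star(C_h)$ is a supermartingale with values in $[0,W]$, because $\bar r_h\ge0$. Therefore
\begin{align*}
\EE(x_{h+1}-x_h)^2&=\EE(x_{h+1}^2-x_h^2)+2\EE[x_h(x_h-x_{h+1})]\\
&\le\EE(x_{h+1}^2-x_h^2)+2W\,\EE(x_h-x_{h+1}).
\end{align*}
Summing over $h$ gives $\sum_h\EE_t(Y_h^{\star t})^2\le2W^2$. With \eqref{eq:Ydiff}, this yields $\sum_h\EE_t(Y_h^t)^2\le4W^2+4HB\Delta_t$. By \eqref{eq:E4},
\[
\sum_h(\sigma_h^k)^2\le H\sigma_0^2+HB^2\iota+8W^2K+8HB\bar R\le10H\sigma_0^2+8W^2K.
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:sigmasum}
\sum_h\sigma_h^k\le4H\sigma_0+3W\sqrt{HK}.
\end{equation}
Also, \eqref{eq:E1}, \eqref{eq:E3} and \eqref{eq:Ydiff} imply
\begin{equation}\label{eq:star}
\Xi_h^k(V_{h+1}^\star)\le12\iota+4B\bar R/\sigma_0^2+\iota\le13\iota+4.
\end{equation}

\paragraph{Step 2: Episode $k$ is accurate.}
Let $\bar w=\int V_{h+1}^k\,d\mu_h$. Then $\PP_hV_{h+1}^k=\psi^\top\bar w$ and $\sqrt\lambda\|\bar w\|\le1$. From
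\[
\Lambda_h^k(w_h^k-\bar w)=\sum_{t<k}\xi_h^t(V_{h+1}^k)-\lambda\bar w
\]
we obtain
\begin{equation}\label{eq:regression}
|\psi^\top w_h^k-\PP_hV_{h+1}^k|\le\big(\Xi_h^k(V_{h+1}^k)+1\big)\rho_h^k.
\end{equation}
For $k=1$ the sum is empty and accuracy follows. Otherwise $k$ lies in an epoch $\ell\ge2$, and we argue backwards in $h$. Suppose that episode $k$ is accurate at all steps after $h$. Lemma~\ref{lem:accurate}(i) gives $V_{h+1}^\star\le V_{h+1}^k\le V_{h+1}^{t_\ell}$. Apply Lemma~\ref{lem:accurate}(iii) to episode $t_\ell$ and to each policy $\pi_t$:
\begin{equation}\label{eq:remainder}
\sum_{t<k}\EE_{\pi_t}(V_{h+1}^k-V_{h+1}^\star)(C_{h+1})\le(k-1)\exc_{t_\ell}+\sum_{t<k}\gap(\pi_t)\le4S_{k-1}\le4\bar R.
\end{equation}
The second inequality uses $k<2^\ell$, \eqref{eq:reference} and Lemma~\ref{lem:accurate}(ii).

Choose $V\in\cV_{h+1}$ with $\|V-V_{h+1}^k\|_\infty\le1/K$. Then
\[
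(V-V_{h+1}^\star)^2\le2B(V_{h+1}^k-V_{h+1}^\star)+2/K^2.
\]
By \eqref{eq:remainder}, the sum in \eqref{eq:E2} is at most $8B\bar R+2\le9B\bar R$, so $\Xi_h^k(V-V_{h+1}^\star)\le10$. By \eqref{eq:increment} and $\Lambda_h^k\succeq\Lambda_h^t$, we have $\Xi_h^k(V_{h+1}^k-V)\le2/\sigma_0\le1$. Together with \eqref{eq:star}, these bounds show that the factor in \eqref{eq:regression} is at most $13\iota+16\le\beta$. Thus episode $k$ is accurate at step $h$.

\paragraph{Step 3: The bound on $S_k$.}
Let $t\le k$ lie in epoch $\ell$. By \eqref{eq:widths}, $c_h^t\le o_h^t$. Lemma~\ref{lem:utility}(i) therefore gives, for all $(z,X)$,
\begin{equation}\label{eq:twobounds}
(g_h^t-g_h)(z,X)\le4\min\{a_h^\ell(z,X),o_h^t(z,X)\}+16c_h^t(z,X)\le20\,o_h^t(z,X).
\end{equation}
Use the last expression at open steps. At sealed steps use the middle one, together with $o_h^t(z,X)\le W_h$. This gives
\[
\Delta_t\le A_t+\EE_t\big[20F_t^{\rm o}+16F_t^{\rm s}+F_t^{\rm p}\big],\qquad
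A_t=4\,\EE_{\pi_t}\sum_h\min\{W_h,a_h^\ell(z_h,X_h)\}.
\]
We have $A_1\le4W$. For $\ell\ge2$, Lemma~\ref{lem:utility}(ii) gives $a_h^\ell\le c_h^{t_\ell}$. Lemma~\ref{lem:accurate}(iii) with $h=H+1$ then gives $A_t\le\frac14(\exc_{t_\ell}+\gap(\pi_t))$. Epoch $\ell$ has at most $2^{\ell-1}$ episodes, so by \eqref{eq:reference}, Step 2 and Lemma~\ref{lem:accurate}(ii),
\[
\sum_{t\le k}A_t\le4W+\frac14\sum_{t\le k}\big(2\exc_t+\gap(\pi_t)\big)\le4W+\frac{S_k}2.
\]
Move $S_k/2$ to the left, and apply \eqref{eq:E5}, Lemma~\ref{lem:potential} and \eqref{eq:sigmasum}. For an absolute constant $\eta$ that does not depend on $\eta_1$,
\[
S_k\le\eta\Big[\iota^3d_1H\sigma_0+\iota^3d_1W\sqrt{HK}+\iota^{3/2}\sum_h\sqrt{qn_hK}+\iota^3D^2N\Big].
\]
Since $\sigma_0^2=17\eta_0q\iota^2W\bar R$, the inequality of arithmetic and geometric means gives
\[
\eta\iota^3d_1H\sigma_0\le\frac{\bar R}2+\frac{17}2\eta^2\eta_0\,\iota^8d_1^2qH^2W.
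\]
Choose $\eta_1\ge\max\{2\eta,17\eta^2\eta_0,68\eta_0\}$. Then \eqref{eq:Rbar} gives $S_k\le\bar R$, which completes the induction.

\paragraph{Step 4: Conclusion.}
By Lemma~\ref{lem:accurate}(ii) and $R^P\le R$, we have $R^P+R^M\le2S_K\le2\bar R$. This proves the theorem when $K\ge\max\{D^2,d_1^2qH^2\}$.

For smaller $K$, note that $R^P\le WK$. By Lemma~\ref{lem:SI} and \eqref{eq:twobounds}, the instability at each step is at most $20\,o_h^t(z,X)\le20n_h$. If $K\le D^2$, the resulting bound $R^P+R^M\le22NK$ suffices. If $D^2<K\le d_1^2qH^2$, use $o_h^t(z,X)\le W_h$ at the sealed steps. Then \eqref{eq:E5} and Lemma~\ref{lem:potential} give
\[
R^P+R^M\le21WK+20\sum_t\EE_tF_t^{\rm o}\lesssim WK+\iota^3D^2N,
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

It suffices to construct one family of markets for each term. All observation errors are standard Gaussian, and the algorithm's random seed is included in the history. We use the usual hypercube argument \citep[Chapter 24]{lattimore2020}. If $G,G'$ are functions of the history with values in $[0,M]$, then for two markets $s,s'$ Pinsker's inequality gives
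\begin{equation}\label{eq:test}
\EE_sG+\EE_{s'}G'\ge\EE_s(G+G')-M\sqrt{\KL(s,s')/2}.
\end{equation}
Here $\KL(s,s')$ is the divergence between the laws of the entire history, which we compute by the chain rule.

\paragraph{Learning the transitions.}
Let $p=d_1-2$ and $\varepsilon=1/(32\sqrt{HK})$. The condition on $K$ gives $p\varepsilon\le1/(4H)$. Take $\mathcal C=\{0,1\}$, $C_1=0$, $\Upsilon=\{\pm1\}^p$, and $n$ agents on each side. Let $\phi$ be a constant unit vector. For $s_1,\dots,s_H\in\{\pm1\}^p$, set
\begin{align*}
\psi(0,e)&=(1,0,e/\sqrt p)/\sqrt2,&\psi(1,e)&=(0,1,0),\\
\mu_h(1)&=\big(\sqrt2/(2H),\,1,\,\sqrt{2p}\,\varepsilon s_h\big),&\mu_h(0)&=(\sqrt2,1,0)-\mu_h(1).
\end{align*}
Context $1$ is absorbing. From context $0$ it is reached with probability $1/(2H)+\varepsilon\langle s_h,e\rangle$, which lies in $[1/(4H),3/(4H)]$. Let $u_h=v_h=\one\{C=1\}W_0/(2n)$. For $|f|\le1$ we have $\|\int f\,d\mu_h\|^2\le3+8p^2\varepsilon^2\le d_1$, and the other assumptions are immediate.

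Under any policy, and from any step, the context remains $0$ until the end with probability at least $1/4$. Hence $V_{h+1}^\star(1)-V_{h+1}^\star(0)\ge W_0(H-h)/4\ge W/8$ for $h\le H/2$. At such a step in context $0$, each coordinate with $e_b\ne s_{h,b}$ lowers the optimal action value by at least $\varepsilon W/4$. Let $G_{h,b}$ count the episodes with $C_h^k=0$ and $e_{h,b}^k\ne s_{h,b}$. The expected regret is the expected sum of the losses in optimal action value, so
\[
\EE_sR(K)\ge\frac{\varepsilon W}4\sum_{h\le H/2}\sum_{b\le p}\EE_sG_{h,b}.
\]
Let $s'$ differ from $s$ only at $(h,b)$, and let $G'_{h,b}$ be the corresponding count. The divergence between Bernoulli laws with means $x,y$ is at most $(x-y)^2/(y(1-y))$. Thus $\KL(s,s')\le32HK\varepsilon^2=1/32$. Moreover, $\EE_s(G_{h,b}+G'_{h,b})\ge K/4$. By \eqref{eq:test}, the average of $\EE_sG_{h,b}$ over $s$ is at least $K/16$. Some $s$ therefore satisfies
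\[
\EE_sR(K)\ge\frac{\varepsilon W}4\lfloor H/2\rfloor\frac{pK}{16}\gtrsim d_1W\sqrt{HK}.
\]

\paragraph{Learning the utilities.}
If $d_1\ge d_2$, let $m=\lfloor d_2/2\rfloor$ and $p=d_1-m$. Otherwise let $m=d_1$ and $p=d_2-1$. In both cases $m\le d_1$ and $q/24\le mp^2\le q$. Put $\varepsilon=\sqrt{m/(8nK)}$. The condition on $K$ gives $3p\varepsilon n\le W_0$, and hence $3p\varepsilon\le1$.

The context space is $[m]$. The first context is fixed, and all utilities at the first step are zero. Later contexts are independent and uniform. Let $I_h=[n]$ and $v_h=0$. Each matched pair will have a label $(y,x)\in[m]\times\{\pm1\}^p$. For $h\ge2$ its utility in context $C$ is
\begin{equation}\label{eq:hard}
u_h=\varepsilon\big(2p+\langle s_{h,y},x\rangle\big)-\one\{y\ne C\}\in[-1,1],
\end{equation}
where the vectors $s_{h,y}\in\{\pm1\}^p$ are unknown. We realize these utilities as follows, writing $\mathbf e_y$ for a standard basis vector.
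\begin{itemize}
\item If $d_1\ge d_2$, the planner's action is $x$ and $J_h=[n]\times[m]$. Take $\psi(C,x)=(\mathbf e_C,x/\sqrt p)/\sqrt2$ and $\phi(i,(j,y))=\mathbf e_y$. Then \eqref{eq:hard} is bilinear, with $\|\theta_h\|^2\le2m^2+2mp^2\varepsilon^2\le3m^2\le D$. Let $\mu_h(C')$ have its first $m$ coordinates equal to $\sqrt2/m$ and the others zero. Then $\|\int f\,d\mu_h\|^2\le2m\le d_1$ for $|f|\le1$.
\item If $d_1<d_2$, the planner has one action, $J_h=[n]\times\{\pm1\}^p$, and $y=C$ always. Take $\psi(C)=\mathbf e_C$ and $\phi(i,(j,x))=(1,x/\sqrt p)/\sqrt2$. Then $\|\theta_h\|^2=10mp^2\varepsilon^2\le D$. Let all coordinates of $\mu_h(C')$ equal $1/m$, so that $\|\int f\,d\mu_h\|^2\le d_1$ for $|f|\le1$.
\end{itemize}
At each step $h\ge2$, the optimal welfare is $3p\varepsilon$ per agent of $I_h$. In particular it is at most $W_0$ in total. Say that an agent of $I_h$ is \emph{right on $b$} if it is matched with $y=C$ and $x_b=s_{h,C,b}$. An unmatched agent loses $3p\varepsilon$ against the optimum. One matched with $y\ne C$ loses at least $1\ge2p\varepsilon$. Thus every agent loses at least $2\varepsilon$ for each coordinate on which it is not right.

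If $\EE_sR(K)\ge nK/m$ for some $s$, we are done, since $nK/m\ge H\sqrt{qnK}$. Otherwise, under every $s$, the expected number of matched pairs with $y\ne C$ at steps $h\ge2$ is at most $nK/m$. For each $h\ge2$ and each $y$, the expected number of step-$h$ pairs with first label $y$ is then at most $2nK/m$. If $s'$ differs from $s$ only at $(h,y,b)$, it follows that
\[
\KL(s,s')\le2\varepsilon^2\cdot2nK/m=1/2.
\]
Fix an episode $k$. Let $G$ be the expected number of agents who are not right on $b$ at step $h$, given the history just before $C_h^k$ is drawn and given $C_h^k=y$. This is a function of that history, determined by the algorithm and by $s_{h,y,b}$. Define $G'$ for $s'$ in the same way. Then $G+G'\ge n$, so by \eqref{eq:test} the average of $\EE_sG$ over $s$ is at least $n/4$. The event $C_h^k=y$ has probability $1/m$, independently of the past. Summing over $k$, $h\ge2$, $y$ and $b$, we find that the average regret is at least
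\[
2\varepsilon\cdot K(H-1)mp\cdot\frac n{4m}=\frac{H-1}{2\sqrt8}\sqrt{mp^2nK}\gtrsim H\sqrt{qnK}.
\]
This proves the theorem. \qed

\subsection{The Example for Remark \ref{rem:planner}}\label{app:example}

Take $H=1$, $d=2$, one context, and $n$ agents on each side with a common unit feature. There are two actions, with orthonormal features. One has $u=v=1/(2n)$ for all pairs and the other has $u=v=0$, so $W=1$. With standard Gaussian noise, the two choices of the better action are at divergence at most $K/(4n)$. For $K=n$, their total variation distance is at most $\sqrt{1/8}$. For any algorithm, one of the two markets therefore has $R^P(K)\ge K/2$ with probability at least $0.3$. For large $K$ this rules out a high-probability bound of order $W\sqrt K\log(Kn/\delta)$.

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma \ref{lem:utility}}\label{app:utility}

Let $\cE_u$ be the event that
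\begin{equation}\label{eq:confidence}
|\Phi^\top(\hat\theta_\cD-\theta_h)|\le\beta_\cD\|\Phi\|_{\Sigma_\cD^{-1}}\quad\text{for all }\Phi=x\otimes y,\ x\in\RR^{d_1},\ y\in\RR^{d_2},
\end{equation}
and that the same holds for $\hat\gamma_\cD-\gamma_h$. We require this for every open set at all times, and for every sealed set once it is finished. Write $\zeta$ for the observation errors. Then
\[
\hat\theta_\cD-\theta_h=Z-D^{-1}\Sigma_\cD^{-1}\theta_h,\qquad Z=\Sigma_\cD^{-1}\sum_\cD\Phi\zeta.
\]
The second term contributes at most $\|\Phi\|_{\Sigma_\cD^{-1}}$ to \eqref{eq:confidence}. Since $\operatorname{tr}\Sigma_\cD\le1+KN$, we also have
\begin{equation}\label{eq:det}
\log\det(D\Sigma_\cD)\le D\log(1+KN)\le D\iota.
\end{equation}

\paragraph{Open sets.}
The matching and the decision to open a step are determined before its noise is drawn. List the pairs of each step in a fixed order, and give feature zero to observations that do not enter the set. Lemma~\ref{lem:oful} with $x=2\iota$ and \eqref{eq:det} give $\|Z\|_{\Sigma_\cD}\le\sqrt{5D\iota}$ at all times, except with probability $\exp(-2\iota)$. This implies \eqref{eq:confidence}, because $\sqrt{5D\iota}+1\le3\sqrt{D\iota}$.

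\paragraph{Sealed sets.}
Generate two independent copies of each possible observation error in advance. Use the first if the step is open and the second if it is sealed. This does not change the law of the process. Fix an epoch, and condition on all sources of randomness except the second copies belonging to that epoch. No decision in the epoch depends on these copies, because the current sealed sets enter \eqref{eq:widths}--\eqref{eq:Q} only through their features. The final features of each sealed set of the epoch are therefore fixed, while its errors remain independent and $1$-subgaussian. For fixed $\Phi$, the variable $\Phi^\top Z$ is then subgaussian with variance proxy at most $\|\Phi\|^2_{\Sigma_\cD^{-1}}$.

Let $\varepsilon=1/(6\sqrt{D(1+KN)})$ and $s=2\sqrt{(d_1+d_2)\iota}$. Take $\varepsilon$-nets of the unit spheres of $\RR^{d_1}$ and $\RR^{d_2}$. They can be chosen to give at most $(3/\varepsilon)^{d_1+d_2}\le\exp((d_1+d_2)\iota)$ tensor products $\Phi'$. Except with probability $2\exp(-2\iota)$, all of these satisfy $|\Phi'^\top Z|\le s\|\Phi'\|_{\Sigma_\cD^{-1}}$.

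Every unit tensor product $\Phi$ differs from some $\Phi'$ by a sum of two tensor products, each of norm at most $\varepsilon$. Also, every unit vector has $\Sigma_\cD^{-1}$-norm between $(1+KN)^{-1/2}$ and $\sqrt D$. The supremum $M$ of $|\Phi^\top Z|$ over unit tensor products thus satisfies $M\le s\sqrt D+2\varepsilon M$, so $M\le2s\sqrt D$. Consequently
\[
|\Phi^\top Z|\le s\|\Phi'\|_{\Sigma_\cD^{-1}}+2\varepsilon M\le s\|\Phi\|_{\Sigma_\cD^{-1}}+6\varepsilon s\sqrt D\le2s\|\Phi\|_{\Sigma_\cD^{-1}}.
\]
Since $2s+1\le5\sqrt{(d_1+d_2)\iota}$, this proves \eqref{eq:confidence}. A union bound over steps, epochs and the two utilities gives $\Pr(\cE_u^c)\le6HL\exp(-2\iota)\le2\exp(-\iota)$.

\paragraph{The two claims.}
On $\cE_u$, \eqref{eq:sandwich} gives $|\hat u_\cD-u_h|\le b_\cD$ for every estimate used in \eqref{eq:u}. Each entry of the minimum in \eqref{eq:u} is therefore at least $u_h$. The three kinds of entries exceed $u_h$ by at most $2$, $2b_\cD$ and $6b_\sO$. This proves (i) for $u$.

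For (ii), let $\sO,\sS$ be the current sets at episode $t$, and let $\sO',\sS'$ be their final states. Both are finished at episode $k$, as are all sets finished at episode $t$. By \eqref{eq:sandwich}, $b_{\sO'}\le2b_\sO$ and $b_{\sS'}\le2b_\sS$. Hence $c_h^k\le a_h^\ell\le c_h^t$. Furthermore,
\[
\hat u_{\sO'}+b_{\sO'}\le u_h+2b_{\sO'}\le u_h+4b_\sO\le\hat u_\sO+5b_\sO,
\]
so $u_h^k\le u_h^t$. The same arguments apply to $v$. \qed

\subsection{Proof of Lemma \ref{lem:accurate}}\label{app:accurate}

Lemma~\ref{lem:utility}(i) and $g_h(z,X)\le W_h$ give, for every matching $X$,
\begin{equation}\label{eq:rlower}
r_h^k(z)\ge g_h(z,X)+16\min\{W_h,c_h^k(z,X)\}.
\end{equation}
In particular $r_h^k\ge\bar r_h$. Let $T_h^k$ be the expression that is truncated in \eqref{eq:Q}. If episode $k$ lies in epoch $\ell$ and is accurate at step $h$, then
\begin{equation}\label{eq:T}
2(L-\ell)\beta\rho_h^k\le T_h^k-\PP_hV_{h+1}^k\le2(L-\ell+1)\beta\rho_h^k.
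\end{equation}
Since $0\le\PP_hV_{h+1}^k\le B_{h+1}$, it follows that
\begin{equation}\label{eq:surplus}
0\le Q_h^k-r_h^k-\PP_hV_{h+1}^k\le\min\{B,2L\beta\rho_h^k\}.
\end{equation}

\paragraph{Part (i).}
Backward induction with \eqref{eq:surplus} and $r_h^k\ge\bar r_h$ gives $V_h^k\ge V_h^\star$. Let $t$ lie in epoch $\ell'<\ell$, and suppose that $V_{h+1}^k\le V_{h+1}^t$. Since $\rho_h^k\le\rho_h^t$, \eqref{eq:T} gives
\[
T_h^k\le\PP_hV_{h+1}^k+2(L-\ell+1)\beta\rho_h^k\le\PP_hV_{h+1}^t+2(L-\ell')\beta\rho_h^t\le T_h^t.
\]
Also $r_h^k\le r_h^t$ by Lemma~\ref{lem:utility}(ii). Hence $V_h^k\le V_h^t$, and backward induction proves the claim.

\paragraph{Part (ii).}
Under $\pi_k$ we have $V_h^k(C_h)=Q_h^k(z_h)$. We also have $r_h^k(z_h)\le g_h^k(z_h,X_h)$, because $X_h$ has maximum weight for $g_h^k$. Sum the upper bound in \eqref{eq:surplus} along the trajectory and take expectations. This gives $\nu V_1^k-\val(\pi_k)\le\Delta_k$, which is the first claim. The second follows from Lemma~\ref{lem:SI}.

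\paragraph{Part (iii).}
Along any trajectory, \eqref{eq:rlower} and \eqref{eq:surplus} give
\[
V_{h'}^t(C_{h'})\ge g_{h'}(z_{h'},X_{h'})+16\min\{W_{h'},c_{h'}^t(z_{h'},X_{h'})\}+\PP_{h'}V_{h'+1}^t(z_{h'}).
\]
Take expectations under $\pi$ and sum over $h'<h$. Then subtract the inequality
\[
\val(\pi)\le\EE_\pi\Big[\sum_{h'<h}g_{h'}(z_{h'},X_{h'})+V_h^\star(C_h)\Big].
\]
The claim follows because $\nu V_1^t-\val(\pi)=\exc_t+\gap(\pi)$. \qed

\subsection{Proof of Lemma \ref{lem:potential}}\label{app:potential}

\paragraph{Utility bonuses.}
As in \citet{takemura2021}, we treat the steps with a large total leverage separately. Fix $h$. Let $\cD$ be the set that receives the observations of step $(t,h)$, in its state before that step, and put
\[
x_t=\sum_{(i,j)\in X_h^t}\|\Phi(z_h^t,i,j)\|^2_{\Sigma_\cD^{-1}},\qquad \bar x_t=\min\{1,x_t\}.
\]
The step multiplies $\det\Sigma_\cD$ by at least $1+x_t$. There are at most $2L$ data sets, so \eqref{eq:det} gives
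\[
\sum_t\bar x_t\le2\sum_t\log(1+x_t)\le4LD\iota\le8D\iota^2.
\]
At an open step write $o=o_h^t(z_h^t,X_h^t)$. Then $1\le W_h<o\le n_h$. By \eqref{eq:sandwich} and Cauchy--Schwarz, $o\le6\beta_\cD\sqrt{n_hx_t}$. Hence $o\le\min\{n_h,o^2\}\le36\beta_\cD^2n_h\bar x_t$. Since $\beta_\cD^2=9D\iota$, summation gives the first bound.

At a sealed step, in the same way,
\[
c_h^t(z_h^t,X_h^t)\le\min\{n_h,4\beta_\cD\sqrt{n_hx_t}\}\le n_h\bar x_t+4\beta_\cD\sqrt{n_h\bar x_t}.
\]
Now $\sum_t\sqrt{\bar x_t}\le\sqrt{8KD\iota^2}$ and $\beta_\cD=5\sqrt{(d_1+d_2)\iota}$ give the second bound.

\paragraph{Transition bonuses.}
Write $\rho_t=\rho_h^t(z_h^t)$. If $\rho_t\ge1/K$, then $\det\Lambda_h^{t+1}/\det\Lambda_h^t=1+\rho_t/\sigma_h^t$. In all cases, therefore,
\[
\min\{\sigma_h^t,\rho_t\}\le\frac1K+2\sigma_h^t\log\frac{\det\Lambda_h^{t+1}}{\det\Lambda_h^t}.
\]
Every weight is at most $K/B$. Comparing determinant and trace gives
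\[
\log\frac{\det\Lambda_h^{k+1}}{\det\Lambda_h^1}\le d_1\log(1+K^2B)\le2d_1\iota.
\]
As $\sigma_h^t$ is nondecreasing in $t$, we obtain $\sum_{t\le k}\min\{\sigma_h^t,\rho_t\}\le5d_1\iota\sigma_h^k$. Finally, $\min\{B,2L\beta\rho_t\}\le80\iota^2\min\{\sigma_h^t,\rho_t\}$. Summing over $h$ gives the third bound. \qed

\section{Covering the Value Estimates}

\begin{lemma}\label{lem:cover}
For a sufficiently large absolute constant $\eta_0$, there are deterministic finite sets $\cV_h$ of functions from $\mathcal C$ to $[0,B]$ with $\log|\cV_h|+\iota\le\kappa$ and the following property. On $\cE_u$, every $V_h^k$ is within $1/K$ of a member of $\cV_h$ in the supremum norm. The constant $\eta_0$ does not depend on $\eta_1$.
\end{lemma}

\begin{proof}
Take $\cV_{H+1}=\{0\}$. For $h\le H$, the function $V_h^k$ is determined by the epoch number and the following parameters.
\begin{itemize}
\item The vector $w_h^k$ and the matrix $A=(2(L-\ell)+1)\beta(\Lambda_h^k)^{-1/2}$. The transition bonus is $\|A\psi\|$.
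\item At most $4L$ regression vectors in $\RR^D$, from the finished sets and the current open set.
\item At most $2L$ matrices $\widetilde\Sigma=D^{-1}\Id+\sum_{r\le9D}(x_r\otimes y_r)(x_r\otimes y_r)^\top$, specified by the vectors $x_r\in\RR^{d_1}$ and $y_r\in\RR^{d_2}$. We absorb the sparsification weights into these vectors and scale them so that $\|x_r\|=\|y_r\|$.
\end{itemize}
The number of real parameters is at most $d_1+d_1^2+4LD+18Lq\le21Lq$.

On $\cE_u$, each parameter has absolute value at most $\exp(O(\iota))$. Indeed, $\omega_h^t\le K$ gives $\|w_h^k\|\le K^2B/\lambda$, and $\|A\|\le2L\beta/\sqrt\lambda$. Coordinate vectors are tensor products, so \eqref{eq:confidence} bounds each coordinate of a regression vector by $(1+\beta_\cD)\sqrt D$. Lastly, $\|x_r\|^4\le\|\widetilde\Sigma\|\le4(1+KN)$. None of these bounds involves $\eta_0$ or $\eta_1$.

Every choice of parameters in this box defines, through \eqref{eq:widths}--\eqref{eq:Q}, a function with values in $[0,B]$. Change each parameter by at most $\varepsilon\le1$. The linear terms, the term $\|A\psi\|$ and the matrices $\widetilde\Sigma$ change by at most $\exp(O(\iota))\varepsilon$. The same holds for $\widetilde\Sigma^{-1}$, because both versions of $\widetilde\Sigma$ dominate $D^{-1}\Id$. Each width $b_\cD$ thus changes by at most $\exp(O(\iota))\sqrt\varepsilon$. Minima, maxima and truncations are $1$-Lipschitz in the supremum norm, and the value of a maximum weight matching is $n_h$-Lipschitz in the weights. The whole function therefore changes by at most $\exp(O(\iota))\sqrt\varepsilon$.

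A grid with $\exp(O(\iota))$ points in each coordinate now gives accuracy $1/K$. Taking the union over the $L$ epochs yields $\log|\cV_h|=O(Lq\iota)=O(q\iota^2)$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{batson2012}]\label{lem:bss}
Given $x_1,\dots,x_m\in\RR^D$, one can compute in deterministic polynomial time weights $s_r\ge0$, at most $9D$ of them nonzero, such that
\[
\sum_rx_rx_r^\top\preceq\sum_rs_rx_rx_r^\top\preceq4\sum_rx_rx_r^\top.
\]
\end{lemma}

This is their sparsification theorem for sums of rank-one matrices, with sparsity parameter $9$, applied on the span of the vectors.

\begin{lemma}[{\citealp[Theorem 1]{abbasi2011}}]\label{lem:oful}
Let $\Phi_t$ be predictable vectors and let $\zeta_t$ be adapted, conditionally centered and conditionally $1$-subgaussian. Let $\Sigma_k=\Sigma_0+\sum_{t\le k}\Phi_t\Phi_t^\top$ with $\Sigma_0\succ0$ fixed. For $x>0$, with probability at least $1-\exp(-x)$, for all $k$,
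\[
\Big\|\sum_{t\le k}\Phi_t\zeta_t\Big\|^2_{\Sigma_k^{-1}}\le2x+\log\frac{\det\Sigma_k}{\det\Sigma_0}.
\]
\end{lemma}

The next lemma is a standard multiplicative Chernoff bound for adapted sequences.

\begin{lemma}\label{lem:scalar}
Let $Z_t\in[0,M]$ be adapted and let $x>0$. Each of the following holds for all $k$ simultaneously with probability at least $1-\exp(-x)$:
\[
\sum_{t\le k}\EE_tZ_t\le2\sum_{t\le k}Z_t+2Mx,\qquad\qquad\sum_{t\le k}Z_t\le2\sum_{t\le k}\EE_tZ_t+Mx.
\]
\end{lemma}

\begin{proof}
Scale so that $M=1$. On $[0,1]$ we have $\exp(-y)\le1-y/2$ and $\exp(y)\le1+2y$. Hence $\exp(\sum_{t\le k}(\frac12\EE_tZ_t-Z_t))$ and $\exp(\sum_{t\le k}(Z_t-2\EE_tZ_t))$ are supermartingales. Apply Ville's inequality.
\end{proof}

The last lemma is the argument of \citet{pinelis1994}, applied with a norm that decreases over time. A related inequality for predictable contractions appears in \citet{mayo2026}.

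\begin{lemma}\label{lem:vector}
Let $0\prec\Lambda_1\preceq\Lambda_2\preceq\cdots$ be predictable matrices, and let $\alpha,x>0$. Let $\xi_t$ be adapted vectors with $\EE_t\xi_t=0$ and $\|\xi_t\|_{\Lambda_t^{-1}}\le1/\alpha$. With probability at least $1-2\exp(-x)$, for all $k$,
\[
\Big\|\sum_{t<k}\xi_t\Big\|_{\Lambda_k^{-1}}\le\alpha\sum_{t<k}\EE_t\|\xi_t\|^2_{\Lambda_t^{-1}}+\frac x\alpha.
\]
\end{lemma}

\begin{proof}
Scale so that $\alpha=1$. The function $f(y)=\cosh\|y\|$ is smooth. Its Hessian has eigenvalues $\cosh\|y\|$ and $\sinh\|y\|/\|y\|$, so it is at most $f(y)\Id$. For $\|y'\|\le1$ and $s\in[0,1]$ we have $f(y+sy')\le\exp(s)f(y)$. Since $\int_0^1(1-s)\exp(s)\,ds<1$, Taylor's formula gives
\[
f(y+y')\le f(y)+\nabla f(y)^\top y'+f(y)\|y'\|^2.
\]
Let $Z_k=\sum_{t<k}\xi_t$. Apply this with $y=\Lambda_k^{-1/2}Z_k$ and $y'=\Lambda_k^{-1/2}\xi_k$, and use $\Lambda_{k+1}\succeq\Lambda_k$:
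\[
\EE_k\cosh\|Z_{k+1}\|_{\Lambda_{k+1}^{-1}}\le\cosh\|Z_k\|_{\Lambda_k^{-1}}\cdot\exp\big(\EE_k\|\xi_k\|^2_{\Lambda_k^{-1}}\big).
\]
Thus $\cosh\|Z_k\|_{\Lambda_k^{-1}}\cdot\exp(-\sum_{t<k}\EE_t\|\xi_t\|^2_{\Lambda_t^{-1}})$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality it stays below $\exp(x)/2$ with probability at least $1-2\exp(-x)$. The claim follows from $\cosh r\ge\exp(r)/2$.
\end{proof}

\end{document}
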